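# What Does Freezing the Model Buy? The Doubling Trick in Adversarial and Stochastic MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm APO-MVP of Tiapkin, Chzhen and Stoltz learns in adversarial Markov decision processes [MDPs] by running an online linear optimization strategy as a black box. Its regret is $\tilde{\mathcal O}(\mathrm{poly}(H)\sqrt{SAT})$ for $S$ states, $A$ actions, and $T$ episodes of $H$ stages. It ignores up to half of its data, because estimated kernels and bonuses stay frozen until a visit count doubles. We ask whether this helps the learner or only the proof, and we show that the answer depends on the planner.

For black-box strategies, freezing is necessary. We construct a strategy for which using all the data, with nothing else changed, raises the regret to $\Omega(S\sqrt{AT})$. For greedy planning, it is unnecessary. With stage-dependent kernels, UCBVI updated after every episode has regret $\tilde{\mathcal O}(\sqrt{H^4SAT})$ for every $T$, and $\tilde{\mathcal O}(\sqrt{H^3SAT}+H^3SA)$ with another count-based bonus. This removes the additive $S^2A$ term of earlier analyses. The proof is a chaining argument over the binary digits of the visit counts.

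## 1 Introduction

We study model-based learning in episodic MDPs with unknown transitions. The central quantity in such analyses is the model error $(\hat P-P)\hat V$, where the estimated value $\hat V$ depends on the same interaction as the estimated kernel $\hat P$. Bounding this error uniformly over all value functions costs a factor $\sqrt S$. With adversarial rewards, that factor enters the leading term of the regret (Rosenberg and Mansour, 2019). With fixed rewards, it leaves an additive term proportional to $S^2A$ (Azar et al., 2017).

Zhang et al. (2024) removed the additive term, and Tiapkin et al. (2025) removed the factor from the leading term. Both works modify the algorithm, so that the estimate attached to a state–action pair is refreshed only when its count reaches a power of two. Then $\hat V$ depends on earlier stages only through a short record of doubling times, called a profile, and a union bound over profiles is affordable.

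Tiapkin et al. (2025) single out this doubling trick as the difference between their algorithm and those of Cai et al. (2020) and Shani et al. (2020). They credit it with both the black-box guarantee and the gain of $\sqrt S$. Yet one would expect a fresher model to be a better one. *Would these algorithms actually be worse if they used all their data?*

**Contributions.** We answer this question for black-box planners and for greedy planners.

1. There is a no-regret strategy with which APO-MVP has regret $\tilde{\mathcal O}(\sqrt{SAT})$, while the same algorithm with current counts has regret $\Omega(S\sqrt{AT})$. The adversary is oblivious and $H=4$ (Theorem 1).
2. Greedy optimistic planning on the current model has no $S^2A$ term in its regret. This holds for fixed rewards, and also for any oblivious sequence of rewards announced at the start of each episode (Theorem 2).

Both results are governed by the sensitivity of the planner. Revealing $j$ further binary digits of every count multiplies the description length of the profile by about $2^j$. A greedy planner reacts to the $j$-th digit by an amount of order $2^{-j}$, and the two effects cancel. A black box may react to the last digit as strongly as to the first.

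**Notation.** We write $[N]=\{1,\dots,N\}$, $u\wedge v=\min\{u,v\}$ and $u_+=\max\{u,0\}$. For a distribution $p$ and a function $f$, we write $pf$ for the mean of $f$ under $p$. The symbol $\tilde{\mathcal O}$ hides constants and logarithmic factors, and $C$ is a universal constant that may change from line to line.

### 1.1 Related work

**Adversarial MDPs.** The black-box reduction used by APO-MVP is due to Jonckheere et al. (2025). Schlisselberg et al. (2026) improve the dependence on $H$ and keep the dyadic epochs and the profiles. The minimax rate has since been reached by other algorithms, even under bandit feedback (Li and Tsuchiya, 2026; Zhang, 2026), and Levy et al. (2026) give a model-free method with the optimal dependence on $S$. We know of no earlier lower bound showing that freezing the model is needed.

**Lower-order terms with fixed rewards.** The bounds for fully updated optimistic algorithms in Azar et al. (2017), Zanette and Brunskill (2019), Dann et al. (2019) and Lee and Oh (2025) all contain a term of order at least $S^2A$. Additive terms linear in $S$ were obtained with variants of $Q$-learning: $H^4SA$ by Ménard et al. (2021) and $H^6SA$ by Li et al. (2021). With a frozen model, Zhang et al. (2024) obtain $\tilde{\mathcal O}(\sqrt{H^3SAT})$ for every $T$.

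**Borrowed ideas.** Profiles are due to Zhang et al. (2024), whose work is the closest to Theorem 2. Chaining goes back to Dudley (1967), and its use with nested brackets to Ossiander (1987). Bonuses proportional to $1/n$ and approximate optimism come from Lee and Oh (2025). Our counterexample overfits a reused sample, as do the attacks studied in adaptive data analysis (Dwork et al., 2015; Blum and Hardt, 2015).

## 2 Problem Formulation

The MDP has a state space $\mathcal S$ of size $S$, an action space $\mathcal A$ of size $A$, and a horizon $H\ge2$. Each triplet $x=(h,s,a)\in[H-1]\times\mathcal S\times\mathcal A$ has an unknown next-state distribution $P_x$. The rewards $r_{t,h}:\mathcal S\times\mathcal A\to[0,1]$, for $t\in[T]$ and $h\in[H]$, are fixed before the interaction, and $T\ge2$ is known.

In episode $t$, the learner runs a Markov policy $\pi_t$ from a fixed state $s_1$ and observes the trajectory $(s_{t,h},a_{t,h})_{h\in[H]}$. We denote by $V^\pi_{t,h}$ the value function of $\pi$ at stage $h$ for the rewards $r_t$. We consider two protocols.

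- *Late rewards.* The function $r_t$ is revealed after episode $t$, and the regret is
$$R_T=\max_\pi\sum_{t=1}^T\Big(V^\pi_{t,1}(s_1)-V^{\pi_t}_{t,1}(s_1)\Big).$$
- *Early rewards.* The function $r_t$ is announced before episode $t$. Writing $V^\star_{t,h}$ for its optimal value function, the regret is
$$R^\star_T=\sum_{t=1}^T\Big(V^\star_{t,1}(s_1)-V^{\pi_t}_{t,1}(s_1)\Big).$$
The classical problem with one known reward function is a special case.

**Additional notation.** Let $x_{t,h}=(h,s_{t,h},a_{t,h})$. Let $n_t(x)$ be the number of visits to $x$ *before* episode $t$, and let $n_{t,h}=n_t(x_{t,h})$. Sums $\sum_{t,h}$ run over $t\in[T]$ and $h\in[H-1]$. The variance under $P_x$ is $\mathrm{Var}_x$. For a confidence level $\delta\in(0,1)$, we set
$$J=2SATH\log_2(2T)/\delta,\qquad L=\log_2(2J)\ge5 .$$

We generate transitions in the usual way from independent *tapes*. The tape of $x$ is an i.i.d. sequence $(\sigma_{x,i})_{i\ge1}$ with law $P_x$, and the $i$-th visit to $x$ moves to $\sigma_{x,i}$. We denote by $\hat P_{x,n}$ the empirical distribution of the first $n$ entries, with $\hat P_{x,0}$ uniform.

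We will use the following consequence of $e^u\le1+u+u^2$ for $|u|\le1$. If $\xi_k$ are martingale differences with $|\xi_k|\le1/\lambda$ and conditional variances $w_k$, then
$$\mathbb E\exp\Big(\lambda\sum_k\xi_k-\lambda^2\sum_kw_k\Big)\le1.\tag{1}$$

## 3 Algorithms and Main Results

### 3.1 Algorithms

We consider two bonus functions, both equal to $H$ at $n=0$:
$$b^{\rm sqrt}(n)=H\wedge\sqrt{\frac{2H^2\ln J}{n}},\qquad b^{\rm inv}(n)=H\wedge\frac\beta n,\quad\text{where }\beta=\sqrt{\frac{HT}{SA}} .$$

**Black-box planning, for late rewards.** An online linear optimization [OLO] strategy maps past vectors $g_1,\dots,g_{k-1}\in\mathbb R^A$ to a distribution $p_k$ on $\mathcal A$. Let $M=H(H+1)$. The strategy *has bound* $(B_n)$ if, for all $n$ and all vectors in $[-M,M]^A$,
$$\max_a\sum_{k\le n}\big(g_k(a)-p_kg_k\big)\le2MB_n .$$
The polynomial-potential strategy has bound $B_n=\sqrt{6n\ln A}$ (Cesa-Bianchi and Lugosi, 2003).

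After episode $t$, given sample sizes $\nu_t(x)$, the algorithm sets $\hat Q_{t,H}=r_{t,H}$ and computes backward, with $x=(h,s,a)$,
$$\hat Q_{t,h}(s,a)=r_{t,h}(s,a)+b^{\rm sqrt}(\nu_t(x))+\hat P_{x,\nu_t(x)}\hat V_{t,h+1},\qquad \hat V_{t,h}(s)=\sum_a\pi_{t,h}(a|s)\,\hat Q_{t,h}(s,a).$$
One copy of the strategy runs at each $(h,s)$. It outputs $\pi_{t,h}(\cdot|s)$ and receives the advantage vector $\hat Q_{t,h}(s,\cdot)-\hat V_{t,h}(s)$. Whenever a count reaches a power of two, the current *epoch* ends and all copies are restarted.

In **APO-MVP**, $\nu_t(x)$ is the largest power of two not exceeding $n_t(x)$, or $0$ if $n_t(x)=0$. We call **Fresh-APO** the same algorithm with $\nu_t(x)=n_t(x)$.

**Fact** (Tiapkin et al., 2025, Section 4). *APO-MVP has at most $SAH\log_2(2T)$ epochs. If they have lengths $E_e$ and the strategy has bound $(B_n)$, then with probability at least $1-3\delta$,*
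$$R_T\le4H^3\sum_eB_{E_e}+\tilde{\mathcal O}\big(\sqrt{H^7SAT}+H^3SA\big).$$

**Greedy planning, for early rewards.** Before episode $t$, **UCBVI** with bonus $b$ sets $\hat Q_{t,H}=r_{t,H}$ and computes
$$\hat Q_{t,h}(s,a)=H\wedge\Big(r_{t,h}(s,a)+b(n_t(x))+\hat P_{x,n_t(x)}\hat V_{t,h+1}\Big),\qquad\hat V_{t,h}(s)=\max_a\hat Q_{t,h}(s,a).\tag{2}$$
It then plays greedily, with a fixed tie-breaking rule. This is the textbook form (Agarwal et al., 2022) of the algorithm of Azar et al. (2017): counts are kept per stage, and no minimum is taken with the estimates of earlier episodes.

### 3.2 Main Results

**Theorem 1 (Black-box planning needs a frozen model).** *There is a universal constant $C_0$ with the following property. Let $H=4$, let $S=A$ and $K\ge2S$ be powers of two, let $T=14KS^2$, and assume $S\ge C_0L$. There exist an OLO strategy with bound*
$$B_n=\sqrt{6n\ln A}+C_0S^2L^2,$$
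*an MDP, and a fixed sequence of rewards such that, with probability at least $1-\delta$, Fresh-APO suffers*
$$R_T\ge\frac{S\sqrt{AT}}{1500}.$$
*The same holds if the restarts are removed.*

**Theorem 2 (Greedy planning does not).** *For every MDP, every fixed sequence of early rewards and every $T\ge2$, each of the following holds with probability at least $1-\delta$.*

*(i) UCBVI with bonus $b^{\rm sqrt}$ satisfies*
$$R_T^\star\le5\sqrt{H^4SATL}+24\sqrt{H^3SATL^3}+1600\,H^3SAL^5 ,$$
*and in particular $R^\star_T\le C\sqrt{H^4SATL^5}$.*

*(ii) UCBVI with bonus $b^{\rm inv}$ satisfies*
$$R_T^\star\le26\sqrt{H^3SATL^3}+1600\,H^3SAL^5 .$$

**Comparison to Tiapkin et al. (2025).** By the Fact, APO-MVP with the strategy of Theorem 1 has regret $\tilde{\mathcal O}(\sqrt{SAT}+S^4)$. This is $\tilde{\mathcal O}(\sqrt{SAT})$ for all $K\ge S^4$. The two algorithms share the strategy, the bonus formula and the restart rule. Using more data therefore costs a factor $\sqrt S$ in the leading term, up to logarithms.

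**Comparison to Azar et al. (2017) and Zhang et al. (2024).** The known bound in case (i) is $\tilde{\mathcal O}(\sqrt{H^4SAT}+H^3S^2A)$. Its first term dominates only for $T\gtrsim H^2S^3A$, and Theorem 2 shows that the second term can be deleted. The bound in case (ii) matches the lower bound $\Omega(\sqrt{H^3SAT})$ of Domingues et al. (2021), up to logarithms, once $T\ge H^3SA$. For smaller $T$, it is within a factor $\tilde{\mathcal O}(\sqrt H)$ of the guarantee of Zhang et al. (2024) for a frozen model, after truncation at the trivial bound $HT$.

## 4 Proof of Theorem 1

**Main idea.** With current counts, a copy of the strategy sees a bonus change each time its state is visited. If the earlier stages follow a known schedule, it can tell which triplet each visit came from. The copies at stage 3 use this to align their values with the sampling error of the triplet being played. The copy at stage 1 then sees gains that exist only in the estimated model, and it can absorb real losses of the same size without violating its regret bound.

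### 4.1 The Instance and a Scripted Behavior

Let $\mathcal S=\mathcal A=[S]$. At stage 1, action $i$ leads to state $i$. At stages 2 and 3, the next state is uniform. We call the $S^2$ triplets of stage 2 *arms* and write them $(i,a)$. *Playing arm $(i,a)$* means that $s_1$ plays $i$ and that every state of stage 2 plays $a$. We order the arms cyclically, with $i$ changing fastest. Set
$$\gamma=\frac1{200}\sqrt{S/K}.$$

The rewards and a *script* for the learner are defined over four phases. Rewards not specified are zero, and policies not specified are uniform.

- **Phase I** ($10KS^2$ episodes). All policies are uniform. In the last episode, called the *signal*, $r_{t,h}(s,a)=\mathbb I\{a=h\}$ for $h\le3$.

- **Phase II** ($KS^2$ episodes). The arms are played in cyclic order. The first $k=K/2$ transitions of each arm in this phase are *recorded*. Let $Y_x(s)$ be the number of recorded transitions from arm $x$ to state $s$, and let
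$$v_x(s)=\mathbb I\{Y_x(s)>k/S\}.$$

- **Phase III** ($KS^2$ consecutive pairs of episodes). Split $\mathcal A$ into two halves $\mathcal A_0$ and $\mathcal A_1$. In both episodes of pair number $u$, the reward at stage 3 is the indicator of $\mathcal A_{u\bmod2}$. Let $x=(i,a)$ be the $u$-th arm in cyclic order. The first episode plays $x$, and the second plays $x'=(i+1,a)$, with $S+1$ read as $1$. At stage 3, a state $s$ with $v_x(s)=1$ plays uniformly on the rewarded half in the first episode and on the other half in the second. A state with $v_x(s)=0$ does the reverse.

- **Phase IV** ($KS^2$ episodes). The arms are played in cyclic order. At stage 1, the scheduled action has reward $0$ and every other action has reward $\gamma$.

The rewards are deterministic, so the adversary is oblivious. In each pair of Phase III, the expected reward at stage 3, as a function of the state, is $v_x$ in the first episode and $1-v_x$ in the second.

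**Regret of the script.** Compare the script with the policy that plays action $h$ at stage $h$. This policy does at least as well at the signal. In Phase III, the state at stage 3 is uniform whichever arm is played, so both earn $KS^2$. In Phase IV, it earns $\gamma KS^2(1-1/S)$ and the script earns nothing. Hence
$$R_T\ge\frac{\gamma KS^2}2=\frac{S\sqrt{AT}}{400\sqrt{14}}\ge\frac{S\sqrt{AT}}{1500}.\tag{3}$$

We need two properties of the process in which the script is followed. At stage 1, only the triplets at $s_1$ are considered. Let $\varepsilon_t$ be the sum, over the stages $h\le3$, of the difference between the largest and the smallest bonus $b^{\rm sqrt}(n_t(x))$ at stage $h$. Both lemmas hold for $C_0$ large enough and are proved in Appendix A.

**Lemma 3.** *With probability at least $1-\delta/2$:*

*(a) for $9KS^2\le t\le T+1$, the counts $n_t(x)$ lie in $(8K,16K)$ at stages 2 and 3, and in $(8KS,16KS)$ at stage 1;*

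*(b) for all $t\in[T]$, we have $\varepsilon_t\le C_1S^2L/t$, where $C_1$ is universal and does not depend on $C_0$.*

**Lemma 4.** *With probability at least $1-\delta/2$, the following holds for all distinct arms $x,y$ and all $n,n'\in(8K,16K)$. If the first $n$ entries of the tape of $x$ include its recorded transitions, then*
$$\hat P_{x,n}v_x-\hat P_{y,n'}v_x\ge\gamma .$$

### 4.2 The Strategy

All copies run the following strategy, whose rounds are counted from the last restart.

1. Play uniformly until a vector whose largest and smallest coordinates differ by more than $1/2$ arrives in a round of index at least $KS^2$. Let $h$ be the index of its first largest coordinate.
2. If $h\le3$, play the part of stage $h$ in Phases II–IV during the next $4KS^2$ rounds. Otherwise, and afterwards, play uniformly. For $h=3$, compute the numbers $Y_x$ by declaring a visit in a recorded round exactly when the vector of that round differs from the vector of the next round.
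3. *Safeguard.* As soon as the regret exceeds $\Gamma=(C_1+1)S^2L^2$, abandon rules 1–2 and start the polynomial-potential strategy.

On any input, the regret before the switch is at most $\Gamma+2M$. The strategy therefore has the bound stated in Theorem 1 when $C_0\ge C_1+1$.

### 4.3 Fresh-APO Follows the Script

Run Fresh-APO and the scripted process with the same tapes and the same randomization, and work on the events of Lemmas 3 and 4. We check that, when fed the vectors of the scripted process, the copies output the scripted policies. By induction on $t$, the two processes then coincide, and (3) proves the theorem. Stage 4 receives only zero vectors and plays no role.

Let $q_{t,h}$ be the $Q$-function of the scripted policy in the current estimated model, computed *without* bonuses. For given $t$ and $h$, the numbers $\hat Q_{t,h}(s,a)-q_{t,h}(s,a)$ lie in one interval of length $\varepsilon_t$.

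**The signal is read correctly.** By Lemma 3(a), there is no restart from episode $9KS^2$ on, so the signal arrives in a round of index at least $KS^2$. Any round of such an index has $t\ge KS^2$, and thus $\varepsilon_t\le C_1L/K\le1/4$. Before the signal, $q_{t,h}=0$, so rule 1 does not fire. At the signal, $q_{t,h}(s,a)$ equals $\mathbb I\{a=h\}$ plus a constant, so every copy learns its stage.

**Visits are detected correctly.** In Phase II, the vector received at $(3,s)$ is the vector of bonuses at $s$ minus its mean. If $s$ is not visited in episode $t$, the vectors of episodes $t$ and $t+1$ are equal. If it is visited, exactly one bonus decreases strictly, because the counts exceed $8K\ge2\ln J$. The two vectors then differ.

**The safeguard is never triggered.** The regret of a copy exceeds its regret on the vectors $q_{t,h}(s,\cdot)$ by at most $\sum_t\varepsilon_t\le C_1S^2L^2$. It thus suffices to show that the regret on $q$ never exceeds $S^2$. The signal contributes at most $1$, and the rest of Phases I and II contributes nothing. An unfinished pair of Phase III contributes at most $1$.

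*Stage 3.* Over each aligned block of two pairs, the script and every fixed action earn $2$. Phase III therefore contributes at most $2$ at any time.

*Stage 2.* In a pair of episodes $(t,t+1)$ associated with arm $x$, every arm $y$ satisfies
$$\big|q_{t,2}(y)+q_{t+1,2}(y)-1\big|=\big|(\hat P_{y,n_t(y)}-\hat P_{y,n_{t+1}(y)})v_x\big|\le\frac1{8K}.\tag{4}$$
Each state plays the same action in both episodes. The completed pairs thus contribute at most $KS^2\cdot2/(8K)=S^2/4$.

*Stage 1.* The estimated transitions of this stage are exact, so by (4) every fixed action earns at most $1+1/(8K)$ per pair. By Lemma 4, the script earns
$$\hat P_{x,n_t(x)}v_x+\hat P_{x',n_{t+1}(x')}(1-v_x)\ge1+\gamma .$$
The completed pairs therefore contribute at most $S^2/8$ at any time, and at most $S^2/8-\gamma KS^2$ at the end of Phase III. Phase IV adds at most $\gamma KS^2$ at stage 1 and nothing at the other stages.

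In all cases the regret on $q$ stays below $S^2$. The argument is unchanged if there are no restarts. ∎

## 5 Proof of Theorem 2

Let $g_{t,h}=\hat V_{t,h}-V^{\pi_t}_{t,h}$, so that $g_{t,H}=0$. Since the learner is greedy, (2) gives
$$g_{t,h}(s_{t,h})\le b(n_{t,h})+(\hat P_{x_{t,h},n_{t,h}}-P_{x_{t,h}})\hat V_{t,h+1}+P_{x_{t,h}}g_{t,h+1}.$$
Summing over $h$ and $t$ yields $R^\star_T\le\mathbf{(A)}+\mathbf{(B)}+\mathbf{(C)}+\mathbf{(D)}$, where
$$\begin{aligned}
\mathbf{(A)}&=\sum_t\big(V^\star_{t,1}(s_1)-\hat V_{t,1}(s_1)\big),&
\mathbf{(B)}&=\sum_{t,h}\big(P_{x_{t,h}}g_{t,h+1}-g_{t,h+1}(s_{t,h+1})\big),\\
\mathbf{(C)}&=\sum_{t,h}(\hat P_{x_{t,h},n_{t,h}}-P_{x_{t,h}})\hat V_{t,h+1},&
\mathbf{(D)}&=\sum_{t,h}b(n_{t,h}).
\end{aligned}$$

**Main idea.** Only $\mathbf{(C)}$ needs a new argument. The values $\hat V_t$ depend on the exact counts, whose trajectories are too numerous for a union bound. We approach $\hat V_t$ from below by functions that depend on more and more binary digits of the counts, and we apply a separate union bound to each increment. Approaching from below lets us control the variances of the increments along the trajectories actually played.

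### 5.1 Terms (A), (B) and (D): Optimism, Noise and Bonuses

The following lemma is proved in Appendix B.

**Lemma 5.** *With probability at least $1-\delta/4$, we have $\mathbf{(A)}\le0$ for $b^{\rm sqrt}$, and $\mathbf{(A)}\le\frac L4\sqrt{H^3SAT}$ for $b^{\rm inv}$.*

Term $\mathbf{(B)}$ is a sum of at most $TH$ martingale differences, each lying in a predictable interval of length $2H$. By the Hoeffding–Azuma inequality, with probability at least $1-\delta/4$,
$$\mathbf{(B)}\le\sqrt{2H^3TL}.\tag{5}$$

Each count value occurs at most once among the visits to a given triplet. Summing the bonuses triplet by triplet, and using $\sum_x\sqrt{n_{T+1}(x)}\le H\sqrt{SAT}$ in the first case, we get
$$\mathbf{(D)}\le H^2SA+\begin{cases}2\sqrt{2H^4SATL}&\text{for }b^{\rm sqrt},\\ \beta SAHL=L\sqrt{H^3SAT}&\text{for }b^{\rm inv}.\end{cases}\tag{6}$$

### 5.2 Additional Tools

Let $m=\lceil\log_2T\rceil$, so that $m+1\le L$.

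**Bins and refined profiles.** For $2^\ell\le n<2^{\ell+1}$ and $j\ge0$, let $I_j(n)$ be the set of integers of $[2^\ell,2^{\ell+1})$ that share the first $j+1$ binary digits of $n$. In particular, $I_j(n)=\{n\}$ for $j\ge\ell$. We also set $I_j(0)=\{0\}$. These *bins* are nested in $j$, and $I_m(n)=\{n\}$ for all $n<T$.

Consider any array $\nu_t(x)\in\{0,\dots,T-1\}$ that is nondecreasing in $t$. Its *profile of level $j$* is $\big(I_j(\nu_t(x))\big)_{t,x}$, and we denote by $\Theta_j$ the set of all such profiles. Level $0$ is the profile of Zhang et al. (2024).

Each triplet has at most $m2^j$ nonzero bins, and the profile is determined by the first time, if any, at which the count reaches each bin. Hence
$$\ln|\Theta_j|\le SAH\,m2^j\ln(T+1)\le2^jSAHL^2.\tag{7}$$

**Lower envelopes.** For $0\le j\le m$, we run the recursion (2) with the least favorable count of each bin. That is, $Q^{(j)}_{t,H}=r_{t,H}$ and
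$$Q^{(j)}_{t,h}(s,a)=H\wedge\Big(r_{t,h}(s,a)+\min_{n\in I_j(n_t(x))}\big\{b(n)+\hat P_{x,n}V^{(j)}_{t,h+1}\big\}\Big),\qquad V^{(j)}_{t,h}(s)=\max_aQ^{(j)}_{t,h}(s,a).$$
These functions appear only in the analysis, and they may use tape entries that have not been read yet. Setting $V^{(-1)}=0$, we define
$$D^{(j)}=V^{(j)}-V^{(j-1)},\qquad U^{(j)}=\hat V-V^{(j)},\qquad\rho_j=H\wedge\big(4H^22^{-j}\big).$$

**Lemma 6.** *For all tapes and all counts, $0\le V^{(0)}\le\dots\le V^{(m)}=\hat V$. Moreover, for $0\le j\le m$, the functions $D^{(j)}$ and $U^{(j-1)}$ take values in $[0,\rho_j]$.*

*Proof.* The first claim follows by backward induction on $h$, since the bins are nested and the recursion is monotone.

Let $n'<n$ lie in the same bin of level $j$, so that $(n-n')/n\le2^{-j}$. The distribution $\hat P_{x,n}$ is a mixture giving weight $n'/n$ to $\hat P_{x,n'}$. Hence $|(\hat P_{x,n}-\hat P_{x,n'})V|\le H2^{-j}$ for every $V$ with values in $[0,H]$. For both bonuses, $b(n)$ is nonincreasing and $nb(n)$ is nondecreasing, so
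$$0\le b(n')-b(n)\le b(n')\,\frac{n-n'}n\le H2^{-j}.$$
It follows that $\|U^{(j)}_{t,h}\|_\infty\le2H2^{-j}+\|U^{(j)}_{t,h+1}\|_\infty$, and thus $U^{(j)}\le2H^22^{-j}$ for $j\ge0$. We conclude with $0\le D^{(j)}\le U^{(j-1)}\le H$. ∎

**Two concentration lemmas.** For a family $f=(f_{t,h})$ of functions on $\mathcal S$, define
$$e_{t,h}(f)=\max_{n\in I_0(n_{t,h})}\big|(\hat P_{x_{t,h},n}-P_{x_{t,h}})f_{t,h+1}\big|,\qquad\mathcal V(f)=\sum_{t,h}\mathrm{Var}_{x_{t,h}}(f_{t,h+1}).$$
Lemma 7 is a version of the decoupling argument of Zhang et al. (2024) that allows arbitrary sample sizes. Lemma 8 is the usual telescoping bound on total variance (see, e.g., Zhang et al., 2021), extended to functions that look ahead on the tapes. Both are proved in Appendix C.

**Lemma 7.** *Let $\Theta$ be a finite set. For each $\theta\in\Theta$, let $f^\theta_{t,h}:\mathcal S\to[0,\rho]$ be determined by the tapes of the stages $h'\ge h$. Let $0<\lambda\le1/\rho$. With probability at least $1-\delta'$, for all $\theta\in\Theta$,*
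$$\sum_{t,h}e_{t,h}(f^\theta)\le\lambda\,\mathcal V(f^\theta)+\frac L\lambda\Big(3SAHL+\ln\frac{|\Theta|}{\delta'}\Big).$$

**Lemma 8.** *Let $U_{t,h}:\mathcal S\to[0,\rho]$ be determined by the counts $n_t$ and the tapes of the stages $h'\ge h$. With probability at least $1-\delta'$,*
$$\mathcal V(U)\le4\rho\Big(\sum_tU_{t,H}(s_{t,H})+\sum_{t,h}\big(U_{t,h}(s_{t,h})-P_{x_{t,h}}U_{t,h+1}\big)_+\Big)+16H\rho^2\ln\frac H{\delta'} .$$

### 5.3 Term (C): Chaining

**Lemma 9.** *With probability at least $1-\delta/2$,*
$$\mathbf{(C)}\le\tfrac12\mathbf{(D)}+22\sqrt{H^3SATL^3}+1540\,H^3SAL^5 .$$

*Proof.* Let $\bar e_{t,h}=\sum_{j=0}^me_{t,h}(D^{(j)})$ and $E=\sum_{t,h}\bar e_{t,h}$. Since $V^{(j)}=D^{(0)}+\dots+D^{(j)}$, we have
$$e_{t,h}(V^{(j)})\le\bar e_{t,h}\qquad\text{for all }0\le j\le m.\tag{8}$$
The case $j=m$ gives $\mathbf{(C)}\le E$. We will apply Lemmas 7 and 8 at most $L$ times each with $\delta'=\delta/(4L)$. The total probability of failure is then at most $\delta/2$, and $\ln(H/\delta')\le2L$.

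*Step 1: variances of the increments.* Fix $t$ and $h$, and write $x=x_{t,h}=(h,s,a)$. Greediness and (8) give
$$\hat V_{t,h}(s)\le r_{t,h}(s,a)+b(n_{t,h})+P_x\hat V_{t,h+1}+\bar e_{t,h}.\tag{9}$$
Let $j\ge0$. If $Q^{(j)}_{t,h}(s,a)=H$, then $U^{(j)}_{t,h}(s)=0$. Otherwise, since $I_j\subseteq I_0$ and $b\ge0$, inequality (8) gives
$$V^{(j)}_{t,h}(s)\ge Q^{(j)}_{t,h}(s,a)\ge r_{t,h}(s,a)+P_xV^{(j)}_{t,h+1}-\bar e_{t,h}.$$
In both cases,
$$\big(U^{(j)}_{t,h}(s)-P_xU^{(j)}_{t,h+1}\big)_+\le b(n_{t,h})+2\bar e_{t,h},$$
and we also have $U^{(j)}_{t,H}=0$. For $U^{(-1)}=\hat V$, inequality (9) gives the same bound with $1$ added, and $U^{(-1)}_{t,H}\le1$.

We apply Lemma 8 to $U^{(j-1)}$ with $\rho=\rho_j$, for $0\le j\le m$:
$$\mathcal V(U^{(j-1)})\le4\rho_j\big(\mathbf{(D)}+2E\big)+32H\rho_j^2L+4H^2T\,\mathbb I\{j=0\}.$$
Since $D^{(j)}=U^{(j-1)}-U^{(j)}$, we have $\mathcal V(D^{(j)})\le2\mathcal V(U^{(j-1)})+2\mathcal V(U^{(j)})$. Using $\rho_{j+1}\le\rho_j$ and $U^{(m)}=0$, we obtain
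$$\mathcal V(D^{(j)})\le16\rho_j\big(\mathbf{(D)}+2E\big)+128H\rho_j^2L+8H^2T\,\mathbb I\{j=0\}.\tag{10}$$

*Step 2: one union bound per digit.* A profile of level $j$ determines the profiles of lower levels, and the rewards are deterministic. Hence $D^{(j)}_{t,h}$ is a function of the profile of level $j$ and of the tapes of the stages $h'\ge h$. For $\theta\in\Theta_j$, let $f^\theta$ be this function evaluated at $\theta$. By Lemma 6, it takes values in $[0,\rho_j]$.

We apply Lemma 7 to this family with the parameters
$$\frac1{\lambda_j}=64L\rho_j\quad(j\ge1),\qquad\frac1{\lambda_0}=\max\Big\{64L\rho_0,\ \sqrt{\frac{HT}{SAL^3}}\Big\},$$
and we specialize its conclusion to the realized profile. By (7),
$$\sum_{t,h}e_{t,h}(D^{(j)})\le\lambda_j\mathcal V(D^{(j)})+\frac{3\cdot2^jSAHL^3}{\lambda_j}.\tag{11}$$

*Step 3: summation over the digits.* The key inequality is $2^j\rho_j\le4H^2$. For $j\ge1$, it bounds the last term of (11) by $768H^3SAL^4$. For $j=0$, the same bound holds with $3\sqrt{H^3SATL^3}$ added. Next, (10) and $\lambda_j\le1/(64L\rho_j)$ give
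$$\lambda_j\mathcal V(D^{(j)})\le\frac{\mathbf{(D)}+2E}{4L}+2H^2+8\sqrt{H^3SATL^3}\ \mathbb I\{j=0\}.$$
Summing (11) over the $m+1\le L$ levels yields
$$E\le\tfrac14\mathbf{(D)}+\tfrac12E+11\sqrt{H^3SATL^3}+770\,H^3SAL^5 ,$$
and the lemma follows by rearranging. ∎

Adding Lemma 5, (5), (6) and Lemma 9 gives the two explicit bounds of Theorem 2. The last claim of case (i) follows from $R^\star_T\le HT$ and
$$(HT)\wedge(H^3SAL^5)\le\sqrt{H^4SATL^5}.\qquad∎$$

## 6 Conclusion and Limitations

In APO-MVP, the doubling trick limits what an arbitrary strategy can learn about the samples, and without it the black-box guarantee fails by a factor $\sqrt S$. Greedy planning is insensitive enough to the fine digits of the counts to need no such protection. In particular, the term quadratic in $S$ in the regret bound of UCBVI is an artifact of earlier analyses when kernels are stage-dependent.

**Limitations.** The strategy of Theorem 1 is built for the purpose. It rules out a black-box theorem for Fresh-APO, but it does not decide how exponential weights behave with a fresh model. Theorem 2 uses separate samples at each stage, so it does not cover algorithms that pool samples across stages for a time-homogeneous kernel. Finally, we have not optimized logarithmic factors, and we do not know whether the term $H^3SA$ in case (ii) can be lowered to $H^2SA$, which would give the minimax rate for every $T$.

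## Appendix A: The Scripted Process

*Proof of Lemma 3.* Let $d=S$ at stage 1 and $d=S^2$ at stages 2 and 3, and let $\bar n=t/d$. The conditional probabilities of visiting a triplet $x$ in episodes $1,\dots,t-1$ sum to $\bar n$, up to an error of at most $3$. There are three cases to check.

- In Phase I, and at stage 3 in Phases II and IV, each probability equals $1/d$.
- At stages 1 and 2 in Phases II–IV, every triplet is visited once per block of $d$ episodes, or twice per block of $2d$ episodes in Phase III.
- At stage 3 in Phase III, the probability is $2/S^2$ in one episode of each pair and $0$ in the other.

The centered visit indicators thus have total conditional variance at most $\bar n+3$. We apply (1) with both signs and $\lambda=1\wedge\sqrt{L/\bar n}$, followed by Markov's inequality and a union bound. With probability at least $1-\delta/2$, for all $x$ and all $t\le T+1$,
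$$|n_t(x)-\bar n|\le C\big(\sqrt{\bar nL}+L\big).$$
Claim (a) follows because $9K\le t/S^2\le14K+1$ and $K\ge2C_0L$.

For claim (b), suppose first that $\bar n$ exceeds a large constant times $L$. Then all counts of the stage are at least $\bar n/2$. On that range, $b^{\rm sqrt}$ is Lipschitz with constant $C\sqrt L\,\bar n^{-3/2}$, so the bonuses of the stage differ by at most $CL/\bar n$. Otherwise, they differ by at most $H=4\le CL/\bar n$. We sum over the three stages and use $\bar n\ge t/S^2$. ∎

*Proof of Lemma 4.* In the scripted process, the sequence of arms is independent of the tapes of stage 2. We condition on it, which fixes the positions of the recorded entries. Let $\bar v_x$ be the mean of $v_x$ under the uniform distribution. The sum of $v_x(\sigma)-\bar v_x$ over the recorded entries $\sigma$ of arm $x$ equals
$$G_x=\sum_s\big(Y_x(s)-k/S\big)_+ .$$

The variable $X=Y_x(s)-k/S$ is a centered binomial with variance $w\ge k/(2S)\ge1/2$, and $\mathbb EX^4\le3w^2+w\le5w^2$. Hölder's inequality gives $\mathbb E|X|\ge w^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{w/5}$. Therefore
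$$\mathbb EG_x=\frac S2\,\mathbb E|X|\ge\sqrt{SK/80}.$$
Changing one recorded entry changes $G_x$ by at most $1$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta/4$, every arm satisfies $G_x\ge\sqrt{SK/80}-C\sqrt{KL}$.

The function $v_x$ is independent of the unrecorded entries of the tape of $x$, and of the tapes of all other arms. For arms $x,y$ and $n\le16K$, consider the sum of $v_x(\sigma_{y,i})-\bar v_x$ over $i\le n$, omitting the recorded entries if $y=x$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/4$, all these sums are at most $C\sqrt{KL}$ in absolute value.

On both events, and for $S\ge C_0L$ with $C_0$ large enough,
$$\hat P_{x,n}v_x-\hat P_{y,n'}v_x\ge\frac{\sqrt{SK/80}-C\sqrt{KL}}{16K}-\frac{C\sqrt{KL}}{8K}\ge\frac1{200}\sqrt{\frac SK},$$
since $16\sqrt{80}<144$. ∎

## Appendix B: Term (A)

*Proof of Lemma 5.* Whenever $b(n_t(x))=H$, we have $\hat Q_{t,h}(s,a)=H$. The inductions below are immediate in that case, so we consider only untruncated bonuses.

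*Bonus $b^{\rm sqrt}$.* The functions $V^\star_{t,h+1}$ are deterministic, with values in $[0,H]$. By Hoeffding's inequality, for given $x$, $t$ and $n\ge1$, the bound
$$(P_x-\hat P_{x,n})V^\star_{t,h+1}\le\sqrt{2H^2\ln(J)/n}$$
fails with probability at most $J^{-4}$. Since $SAHT^2J^{-4}\le\delta/4$, it holds for all $x$ and all $t,n\in[T]$ with probability at least $1-\delta/4$. Backward induction in (2) then gives $\hat V_{t,h}\ge V^\star_{t,h}$.

*Bonus $b^{\rm inv}$.* Let $\lambda=2L/\beta$, and let $\pi^\star_t$ be a deterministic optimal policy for $r_t$. Define
$$W_{t,h}(s)=-\frac1\lambda\ln\mathbb E_{\pi^\star_t}\Big[\exp\Big(-\lambda\sum_{h'\ge h}r_{t,h'}(s_{h'},a_{h'})\Big)\,\Big|\,s_h=s\Big]\in[0,H].$$
These functions are deterministic. With $a=\pi^\star_{t,h}(s)$ and $x=(h,s,a)$, they satisfy
$$W_{t,h}(s)=r_{t,h}(s,a)-\frac1\lambda\ln P_xe^{-\lambda W_{t,h+1}}.$$
By Markov's inequality applied to $\exp\big(-\lambda\sum_{i\le n}W_{t,h+1}(\sigma_{x,i})\big)$, the bound
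$$\hat P_{x,n}W_{t,h+1}+\frac\beta n\ge-\frac1\lambda\ln P_xe^{-\lambda W_{t,h+1}}$$
fails with probability at most $e^{-\lambda\beta}=e^{-2L}$. Since $SAHT^2e^{-2L}\le\delta/4$, it holds for all $x$ and all $t,n\in[T]$ with probability at least $1-\delta/4$. Backward induction then gives $\hat V_{t,h}\ge W_{t,h}$.

Finally, the total reward of an episode lies in $[0,H]$, so Hoeffding's lemma gives $W_{t,1}(s_1)\ge V^\star_{t,1}(s_1)-\lambda H^2/8$. Hence $\mathbf{(A)}\le\lambda H^2T/8=\frac L4\sqrt{H^3SAT}$. ∎

## Appendix C: Term (C)

*Proof of Lemma 7.* For $\theta\in\Theta$ and a triplet $x$ of stage $h$, let
$$Z^\theta_x=\max_{t\in[T],\ 0\le n<2T}\ n\Big(\lambda\big|(\hat P_{x,n}-P_x)f^\theta_{t,h+1}\big|-\lambda^2\,\mathrm{Var}_x(f^\theta_{t,h+1})\Big)\ \ge0 .$$
Condition on the tapes of the stages after $h$. This fixes the functions $f^\theta_{t,h+1}$ and all variables $Z^\theta_{x'}$ of later stages. The variables $Z^\theta_x$ of stage $h$ are then independent. Applying (1) to each $t$, each $n$ and each sign shows that the conditional expectation of $e^{Z^\theta_x}$ is at most $4T^2$.

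Integrating out the stages $1,2,\dots,H-1$ in this order gives
$$\mathbb E\exp\Big(\sum_xZ^\theta_x\Big)\le(4T^2)^{SAH}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta'$, for all $\theta$,
$$\sum_xZ^\theta_x\le2SAHL+\ln\big(|\Theta|/\delta'\big).\tag{12}$$

The rest of the proof is deterministic. If $x_{t,h}=x$ and $2^\ell\le n_{t,h}<2^{\ell+1}$, then every $n\in I_0(n_{t,h})$ lies in $[2^\ell,2T)$, so
$$e_{t,h}(f^\theta)\le\lambda\,\mathrm{Var}_x(f^\theta_{t,h+1})+\frac{Z^\theta_x}{\lambda2^\ell}.$$
There are at most $2^\ell$ such visits to $x$, and at most $L$ values of $\ell$. The last terms therefore sum to at most $(L/\lambda)\sum_xZ^\theta_x$. There are at most $SAH$ visits with $n_{t,h}=0$, and each contributes at most $\rho\le1/\lambda$. Combining these bounds with (12) proves the lemma. ∎

*Proof of Lemma 8.* Let $\xi_{t,h}=P_{x_{t,h}}U_{t,h+1}^2-U_{t,h+1}(s_{t,h+1})^2$. Telescoping over $h$ gives
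$$\mathcal V(U)=\sum_{t,h}\xi_{t,h}+\sum_{t,h}\Big(U_{t,h}(s_{t,h})^2-(P_{x_{t,h}}U_{t,h+1})^2\Big)+\sum_t\Big(U_{t,H}(s_{t,H})^2-U_{t,1}(s_1)^2\Big).$$
Let $\Sigma$ be the expression multiplying $4\rho$ in the statement of the lemma. Since $u^2-v^2\le2\rho(u-v)_+$ for $u,v\in[0,\rho]$, we get
$$\mathcal V(U)\le\sum_{t,h}\xi_{t,h}+2\rho\Sigma.\tag{13}$$

Fix $h$. Let $\mathcal G_t$ be generated by the entire tapes of all stages other than $h$, together with the entries of stage $h$ read before episode $t$. Both $x_{t,h}$ and $U_{t,h+1}$ are $\mathcal G_t$-measurable. The state $s_{t,h+1}$ is the next unread entry of the tape of $x_{t,h}$, so its law given $\mathcal G_t$ is $P_{x_{t,h}}$.

Thus $(\xi_{t,h})_t$ is a martingale difference sequence bounded by $\rho^2$. The map $u\mapsto u^2$ is $2\rho$-Lipschitz on $[0,\rho]$, so the conditional variance of $\xi_{t,h}$ is at most $4\rho^2\,\mathrm{Var}_{x_{t,h}}(U_{t,h+1})$. We apply (1) with $\lambda=1/(8\rho^2)$, Markov's inequality, and a union bound over $h$. With probability at least $1-\delta'$,
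$$\sum_{t,h}\xi_{t,h}\le\tfrac12\mathcal V(U)+8H\rho^2\ln(H/\delta').$$
Substituting this into (13) and rearranging proves the lemma. ∎
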